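\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Widder's representation theorem along a curve with application to operator semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Post-Widder inversion formula has been extended to Laplace transforms given on a curve $y+\ii c(y)$. We ask on which curves its converse, Widder's representation theorem, remains true, and show that this happens if and only if $\liminf_{y\to\infty}c^2(y)/y<\infty$. The same condition is necessary and sufficient for the Hille-Yosida theorem along the curve in Banach spaces, and in Hilbert spaces for any constant $M>1$. For Hilbert spaces and $M=1$ the threshold is much higher: the bound $\|(z-A)^{-1}\|\le 1/\Re z$ on the curve and its mirror image forces $A$ to generate a $C_0$-semigroup whenever $c(y)=O(y/\ln\ln y)$, and this order of growth is sharp.
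\\[0.2cm]\emph{Keywords:} Laplace transform, Post-Widder formula, Hille-Yosida theorem, square function, conditional basis.
\end{abstract}

\section{Introduction}

Let $f$ be a locally integrable function on $\mathbb{R}_+$ whose Laplace transform
\[
\mathcal{L}[f](z):=\int_0^\infty e^{-zt}f(t)\,dt
\]
converges absolutely on some right half-plane. If $|f|\le M$, then $F=\mathcal{L}[f]$ satisfies
\begin{equation}
|F^{(N)}(z)|\le \frac{M\,N!}{(\Re z)^{N+1}},\qquad N=0,1,2,\ldots, \label{W}
\end{equation}
at every point with $\Re z>0$. On the real axis the derivatives of $F$ serve two purposes (see \cite{widder}). The Post-Widder formula reconstructs $f$ from them, and Widder's representation theorem says that \eqref{W} for $z>0$ already makes $F$ the transform of a function bounded by $M$. For the resolvent of an operator, the latter statement becomes the Hille-Yosida theorem (cf. \cite{arendt}).

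Motivated by variance-mean mixtures, Belomestny, Mai and Schoenmakers \cite{BMS} carried the inversion formula over to curves
\[
\ell:=\{y+\ii c(y):\ y>0\},
\]
and obtained rates of convergence when $\gamma:=\limsup_{y\to\infty}c^2(y)/y$ is finite. Here we study the other half of the theory: do the inequalities \eqref{W}, imposed on $\ell$ alone, still recognize Laplace transforms and generators of semigroups? For scalar functions and for Banach spaces we find that the parabola is the exact limit. Our main result is that for the contractive estimate in Hilbert space the limit lies instead at $c(y)=y/\ln\ln y$. Thus the curves $y\pm\ii y^{\alpha}$ suffice for every $\alpha<1$, whereas no pair of rays $\arg z=\pm\theta$ with $0<\theta<\pi/2$ does.

We know of no earlier treatment of this question. The closest results concern bounded operators. Sz.-Nagy and Foia\c{s} \cite{SNF} proved that $\rho$-contractions are similar to contractions. Dritschel, Est\'evez and Yakubovich (\cite{DEY1}, see also \cite[Theorem A]{DEY2}) obtained a completely bounded functional calculus on a smooth domain from the bound $\|(z-T)^{-1}\|\le 1/r$ at the centres of exterior tangent discs of a fixed radius $r$. Under the Cayley transform a fixed radius corresponds to $c^2(y)=O(y)$. The double layer potential method of Delyon and Delyon \cite{DD} (see also \cite{CG}) allows variable radii, provided that the resulting lower bound for the potential is integrable. For $c(y)=y/\ln^\beta y$ this requires $\beta>1$. We use that method on one dyadic range of frequencies at a time, and add up the ranges by a new square function estimate, which is the source of the double logarithm.

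Section~\ref{sec:widder} contains the representation theorem and Section~\ref{sec:hy} the results on semigroups, followed by some examples. All proofs are collected in Sections~\ref{sec:proofs} to \ref{sec:neg}.

\section{Widder's theorem along a curve}\label{sec:widder}

Throughout, $c:[0,\infty)\to\mathbb{R}$ is continuous, $\ell^{\pm}$ is the union of $\ell$ and its complex conjugate, and
\[
\gamma_*:=\liminf_{y\to\infty}\frac{c^2(y)}{y}\in[0,\infty].
\]

\subsection{The representation theorem}

\begin{defi}
A function $F$, holomorphic on a half-plane $\Re z>a\ge0$, satisfies Widder's inequalities on $\ell$ with constant $M$ if \eqref{W} holds for all $z\in\ell$ with $\Re z>a$.
\end{defi}

If the curve returns arbitrarily far out to the inside of a fixed parabola, then the generalized Post-Widder formula produces a representing function.

\begin{thm}\label{thm:rep}
Let $\gamma_*<\infty$ and let $F$ satisfy Widder's inequalities on $\ell$ with constant $M$. Then $F=\mathcal{L}[f]$ on $\Re z>\max(a,\gamma_*/2)$, where
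\[
|f(t)|\le Me^{\gamma_*t/2},\qquad t>0 .
\]
If $z_k=y_k+\ii c(y_k)$ with $y_k\to\infty$ and $c^2(y_k)/y_k\to\gamma_*$, then the functions
\begin{equation}
f_k(t):=\frac{(-1)^N}{N!}\,z_k^{N+1}F^{(N)}(z_k),\qquad N=\lfloor ty_k\rfloor, \label{fk}
\end{equation}
converge to $f$ weak$^*$ in $L^\infty$ on bounded intervals.
\end{thm}

The exponent is optimal. On the parabola $c^2(y)=\gamma y$ one has $|z-\gamma/2|\ge\Re z$, so the transform of $Me^{\gamma t/2}$ satisfies \eqref{W} there.

\subsection{Curves beyond the parabola}

On all other curves the inequalities imply neither representability nor, for a function known to be a transform, local boundedness of the original.

\begin{thm}\label{thm:fail}
Let $\gamma_*=\infty$.
\begin{itemize}
\item[(i)] There is a holomorphic function on $\Re z>0$ which satisfies Widder's inequalities on $\ell$ and is not a Laplace transform.
\item[(ii)] There is a compactly supported probability density which is not essentially bounded and whose transform satisfies Widder's inequalities on $\ell$.
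\end{itemize}
\end{thm}

\begin{rem}
The inversion formula also breaks down for $\gamma_*=\infty$. The modulus of its kernel at $x$ is $(1+c^2(y)/y^2)^{(N+1)/2}$, $y=N/x$, times a Gamma density concentrating at $x$, and this factor tends to infinity. By the uniform boundedness principle the formula diverges at $x$ for some continuous compactly supported density. Hence \cite[Corollary 2.4]{BMS}, stated for $c(y)=o(y)$, needs a hypothesis such as $\gamma<\infty$. We do not use that corollary.
\end{rem}

\section{Application to the generation of semigroups}\label{sec:hy}

All spaces below are complex, all operators $A$ are closed and densely defined, and $R(z,A):=(z-A)^{-1}$. A bound on $R(z,A)$ includes the requirement that $z$ lies in the resolvent set. By the Hille-Yosida theorem \cite[Theorem II.3.8]{EN}, $A$ generates a $C_0$-semigroup with $\|T(t)\|\le Me^{at}$ if and only if $\|R(\lambda,A)^N\|\le M(\lambda-a)^{-N}$ for all real $\lambda>a$ and $N\ge1$.

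\subsection{The Hille-Yosida estimates on a curve}

The generator of a semigroup bounded by $M$ satisfies
\begin{equation}
\|R(z,A)^N\|\le M(\Re z)^{-N},\qquad N\ge1, \label{HY}
\end{equation}
on the whole right half-plane. This is \eqref{W} for $F=R(\cdot,A)$, and the converse along a curve has the same threshold as in the scalar case.

\begin{thm}\label{thm:banach}
\begin{itemize}
\item[(i)] Let $\gamma_*<\infty$. If an operator on a Banach space satisfies \eqref{HY} for all $z\in\ell$ with $\Re z$ large enough, then it generates a $C_0$-semigroup with $\|T(t)\|\le Me^{\gamma_*t/2}$.
\item[(ii)] Let $\gamma_*=\infty$ and $M>1$. There is an operator on a Hilbert space which satisfies \eqref{HY} on $\ell^\pm$ and generates no $C_0$-semigroup. It satisfies \eqref{HY} on $\ell^\pm$ with constant $1$ for a norm $\|\cdot\|'$ such that $\|x\|\le\|x\|'\le M\|x\|$.
\end{itemize}
\end{thm}

\subsection{The contractive estimate in Hilbert space}

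The remaining case is that of a Hilbert norm and $M=1$, where \eqref{HY} reduces to
\begin{equation}
\|R(z,A)\|\le 1/\Re z . \label{HY1}
\end{equation}
Although part (ii) comes arbitrarily close to this case, the answer is different.

\begin{thm}\label{thm:pos}
Let $c(y)=O(y/\ln\ln y)$ as $y\to\infty$. If an operator $A$ on a Hilbert space satisfies \eqref{HY1} for all $z\in\ell^\pm$ with $\Re z$ large enough, then $A$ generates a $C_0$-semigroup. Moreover, $\|T(t)\|\le e^{at}$ for some $a\in\mathbb{R}$ and some equivalent Hilbert norm.
\end{thm}

To state the converse, call $c$ \emph{regular} if, for large $y$, the function $|c(y)|/y$ is nonincreasing and $|c(y)|/\sqrt y$ is nondecreasing.

\begin{thm}\label{thm:neg}
Suppose that $|c(y)|\,y^{-1}\ln\ln y$ tends to infinity, or that it is unbounded as $y\to\infty$ and $c$ is regular. Then there is an operator on a Hilbert space which satisfies \eqref{HY1} on all of $\ell^\pm$ and generates no $C_0$-semigroup.
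\end{thm}

Together the two theorems give a characterization.

\begin{cor}
Let $c$ be regular. Every Hilbert space operator satisfying \eqref{HY1} on $\ell^\pm$ generates a $C_0$-semigroup if and only if $c(y)=O(y/\ln\ln y)$.
\end{cor}

\subsection{Examples}

The table shows whether \eqref{HY} on $\ell^\pm$ implies generation for $c(y)=\kappa y^\alpha$, $\kappa\neq0$.
\begin{center}
\begin{tabular}{l|ccc}
 & $0\le\alpha\le1/2$ & $1/2<\alpha<1$ & $\alpha\ge1$\\ \hline
Banach spaces, $M\ge1$ & yes & no & no\\
Hilbert spaces, $M>1$ & yes & no & no\\
Hilbert spaces, $M=1$ & yes & yes & no
\end{tabular}
\end{center}
The curve of a normal variance-mean mixture in \cite{BMS} has $\alpha=1/2$, so it lies exactly on the first threshold.

In a Hilbert space, expanding the square shows that for $y>0$ and $\omega\in\mathbb{R}$,
\begin{equation}
\|(y+\ii\omega-A)x\|\ge y\|x\|\iff 2y\Re\langle Ax,x\rangle\le\|(\ii\omega-A)x\|^2. \label{form}
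\end{equation}
With this we can see that the change of norm in Theorem~\ref{thm:pos} is unavoidable when $\gamma_*=\infty$. For $b_n\ge n$ put
\[
A_n:=-b_n\begin{pmatrix}1&2+n/b_n\\0&1\end{pmatrix}.
\]
Then $\max_{\|x\|=1}2\Re\langle A_nx,x\rangle=n$ and $\|R(\ii\omega,A_n)\|\le4/|b_n+\ii\omega|$. Take $b_n$ so large that $16ny\le b_n^2+c^2(y)$ for all $y$. By \eqref{form} the direct sum of the $A_n$ satisfies \eqref{HY1} on $\ell^\pm$, but none of its translates is dissipative.

Both branches of $\ell^\pm$ are needed as well. If $c\ge0$ and $\gamma_*=\infty$, a normal diagonal operator with eigenvalues $n-\ii b_n$, $b_n$ large, satisfies \eqref{HY1} on $\ell$ and is not a generator.

\section{Proofs}\label{sec:proofs}

This section is concerned with the results of Section~\ref{sec:widder}.

\subsection{Proof of Theorem~\ref{thm:rep}}

By \eqref{W},
\[
|f_k(t)|\le M\Big(1+\frac{c^2(y_k)}{y_k^2}\Big)^{(ty_k+1)/2}
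\le M\exp\Big[\Big(t+\frac1{y_k}\Big)\frac{c^2(y_k)}{2y_k}\Big].
\]
So every subsequence has a further subsequence converging weak$^*$ on bounded intervals to some $f$ with $|f(t)|\le Me^{\gamma_*t/2}$. Fix a real $\lambda>\max(a,\gamma_*/2)$. We have
\begin{equation}
y_k-|z_k-\lambda|=\frac{2\lambda y_k-\lambda^2-c^2(y_k)}{y_k+|z_k-\lambda|}\longrightarrow\lambda-\frac{\gamma_*}{2}>0. \label{disc}
\end{equation}
The Taylor series of $F$ at $z_k$ converges in the disc of radius $y_k$ and equals $F$ on the intersection of this disc with $\Re z>a$. Hence for large $k$,
\[
F(\lambda)=\sum_{N\ge0}\frac{F^{(N)}(z_k)}{N!}(\lambda-z_k)^N
=\frac{y_k}{z_k}\int_0^\infty f_k(t)\Big(1-\frac{\lambda}{z_k}\Big)^{\lfloor ty_k\rfloor}dt .
\]
Here $y_k/z_k\to1$ and $y_k\ln(1-\lambda/z_k)\to-\lambda$. For $\gamma_*/2<b'<b<\lambda$ and large $k$, the power is at most $2e^{-bt}$ in modulus and $|f_k(t)|\le 2Me^{b't}$. By dominated convergence we may replace the power by $e^{-\lambda t}$, and we obtain $F(\lambda)=\mathcal{L}[f](\lambda)$. The identity theorem extends this to complex $\lambda$. Since $f$ is determined by its transform, the whole sequence \eqref{fk} converges. \qed

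\subsection{Proof of Theorem~\ref{thm:fail}}

Let $\gamma_*=\infty$ and put
\[
\Gamma(y):=\inf_{v\ge y}\ \frac v2\ln\Big(1+\frac{c^2(v)}{4v^2}\Big),\qquad \Lambda(y):=2y+2|c(y)| .
\]
The function $\Gamma$ is nondecreasing. Since $\frac12\min(1,s^2)\le\ln(1+s^2)\le s$ for $s\ge0$, it tends to infinity, and $\Gamma(y)\le|c(v)|/2$ for $v\ge y$. For $z_1,\ldots,z_n\in\ell^\pm$, $n\ge1$, we write
\begin{equation}
m(b):=\prod_{k=1}^n\frac{\Re z_k}{z_k-\ii b},\qquad y:=\min_k\Re z_k,\qquad \tau:=\sum_{k=1}^n\frac1{\Re z_k}. \label{m}
\end{equation}
For real $b$, each factor of $m$ has modulus at most $1$. If $|b|\le\Gamma(y)$, then $|\Im z_k-b|\ge|\Im z_k|/2$ for all $k$, and therefore
\begin{equation}
|m(b)|\le e^{-\tau\Gamma(y)},\qquad |m'(b)|\le\tau e^{-\tau\Gamma(y)} . \label{low}
\end{equation}

\begin{lem}\label{lem:lac}
There are numbers $b_j>0$, $j\ge1$, with $b_{j+1}\ge2b_j$ and $e^{\ii b_j}=(-1)^j$, such that for every product \eqref{m} there is an index $j_0$ for which, with either sign,
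\[
\sum_{j<j_0}|m(\pm b_j)-m(0)|+\sum_{j\ge j_0}|m(\pm b_j)|\le4 .
\]
In particular $\sum_j|m(b_{j+1})-m(b_j)|\le9$.
\end{lem}

\begin{proof}
Choose the $b_j$ inductively so that in addition $b_{j+1}\ge\Lambda(v)$ for all $v$ in the bounded set $\{v:\Gamma(v)<b_j\}$. Let $j_0$ be the first index with $b_{j_0}>\Gamma(y)$. By \eqref{low} the first sum is at most $2\Gamma(y)\tau e^{-\tau\Gamma(y)}\le1$. The term $j=j_0$ is at most $1$. For $j>j_0$ we have $b_j\ge\Lambda(y)$, and a factor with $\Re z_k=y$ gives $|m(\pm b_j)|\le2y/b_j$. These terms add up to at most $2$.
\end{proof}

(i): Consider
\[
F(z):=\sum_{j\ge1}\frac{b_j}{z^2+b_j^2}=\frac1{2\ii}\sum_{j\ge1}\Big(\frac1{z-\ii b_j}-\frac1{z+\ii b_j}\Big),\qquad\Re z>0 .
\]
The lemma with $z_1=\cdots=z_{N+1}=z$ gives \eqref{W} on $\ell$ with $M=4$. At $z=a+\ii b_j$, with $a>0$ fixed, the $j$th term tends to $1/(2\ii a)$ and the others add up to $O(1/b_j)$. By the Riemann-Lebesgue lemma, $F$ is not a Laplace transform.

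(ii): For $z=y+\ii c(y)$ and integrable $f$ we have
\[
\frac{y^{N+1}}{N!}\,|\mathcal{L}[f]^{(N)}(z)|=\big|\mathbb{E}[f(S)e^{-\ii c(y)S}]\big|=:I(f),
\]
where $S$ has the Gamma law with shape $N+1$ and rate $y$. Its density is at most $y$, its mean is $\tau=(N+1)/y$ and its variance is $\tau/y$. By \eqref{low}, $|\mathbb{E}e^{-\ii c(y)S}|\le e^{-\tau\Gamma(y)}$. For $h_\delta(t):=(1-|t-1|/\delta)_+$ with $0<\delta\le1/2$ we claim that
\[
I(h_\delta)\le\min\Big\{1,\ y\delta,\ e^{-\Gamma(y)/2}+\frac{3}{\delta\sqrt y}\Big\}.
\]
The first two bounds are immediate. For the third, if $\tau\le2$, we replace $h_\delta(S)$ by $h_\delta(\tau)$ at a cost of at most $\delta^{-1}\sqrt{\tau/y}$, and note that $h_\delta(\tau)=0$ for $\tau<1/2$. If $\tau>2$, then $I(h_\delta)\le\mathbb{P}(|S-\tau|\ge\tau/4)\le3/\sqrt y$.

Given $H\in\mathbb{N}$, take $Y\ge1$ with $e^{-\Gamma(Y)/2}\le1/H$, and set $\delta_1:=1/(2Y)$, $\delta_{j+1}:=\delta_j^2$ and $q_H:=\sum_{j=1}^Hh_{\delta_j}$. For $y\le Y$ the second bound gives $I(q_H)\le1$. For $y>Y$, the indices with $\delta_j\le1/y$ contribute at most $2$, those with $\delta_j\ge y^{-1/2}$ contribute at most $7$, and there is at most one other index. Thus $I(q_H)\le10$ always, while $q_H(1)=H$ and $\int q_H\le1$. A multiple of $\sum_{k\ge1}2^{-k}q_{4^k}$ is the required density. \qed

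\section{Proof of Theorem~\ref{thm:banach}}

(i): Take $z_k$ as in Theorem~\ref{thm:rep} and let $\lambda>\gamma_*/2$. By \eqref{disc}, the Neumann series at $z_k$ converges at $\lambda$ for large $k$, and
\[
\|R(\lambda,A)^N\|\le\sum_{j\ge0}\binom{N+j-1}{j}|z_k-\lambda|^j\,\|R(z_k,A)^{N+j}\|\le\frac{M}{(y_k-|z_k-\lambda|)^N}.
\]
Now let $k\to\infty$ and apply the Hille-Yosida theorem.

(ii): We use the conditional bases of Babenko \cite{babenko}. Diagonal operators on such bases are a familiar source of counterexamples (see, e.g., \cite{EZ} and \cite{JZ}), but we need to follow the constants as the basis approaches an orthonormal one. For $0<\epsilon\le1/4$ and $J\in\mathbb{N}$, let $E_{\epsilon,J}$ be the span of $e_j(\theta):=e^{\ii j\theta}$, $1\le j\le J$, with
\[
\langle u,v\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}u\bar v\,W\,d\theta,\qquad W(\theta):=|1-e^{\ii\theta}|^\epsilon .
\]
We write $u=\sum u_je_j$ and $P_ku:=\sum_{j\le k}u_je_j$.

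\begin{lem}\label{lem:basis}
The following holds with an absolute constant $C$.
\begin{itemize}
\item[(a)] If $P_ku=u$ and $P_kv=0$, then $|\langle u,v\rangle|\le\frac{\pi\epsilon}{2}\|u\|\|v\|$.
\item[(b)] The operator $e_j\mapsto m_je_j$ has norm at most $\max_j|m_j|+2\epsilon\sum_{j<J}|m_{j+1}-m_j|$.
\item[(c)] $|u_j|\le C\|u\|$ and $|\langle u,e_j\rangle-u_j|\le C\epsilon\|u\|$.
\item[(d)] $\|\sum_je_j\|^2\le CJ^{1-\epsilon}$ and $\|\sum_j(-1)^je_j\|^2\ge J/C$.
\end{itemize}
\end{lem}

\begin{proof}
(a) This is the argument of Helson and Szeg\H{o} \cite{HS}. The function $(1-e^{\ii\theta})^\epsilon=We^{\ii\epsilon\alpha(\theta)}$, $|\alpha|\le\pi/2$, is the boundary value of a bounded holomorphic function on the disc, and $v\bar u$ contains only positive frequencies. So $\int v\bar uWe^{\ii\epsilon\alpha}d\theta=0$, and it remains to use $|1-e^{\ii\epsilon\alpha}|\le\pi\epsilon/2$.

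(b) Let $\Pi_k$ be the orthogonal projection onto the range of $P_k$, and let $\kappa:=\pi\epsilon/2$. With $v:=u-P_ku$, part (a) gives
\[
\|(\Pi_k-P_k)u\|=\|\Pi_kv\|\le\kappa\|v\|\le\kappa(1-\kappa^2)^{-1/2}\|u\|\le2\epsilon\|u\| .
\]
The operator equals $m_JI+\sum_{k<J}(m_k-m_{k+1})P_k$. Replacing each $P_k$ by $\Pi_k$ turns it into a normal operator of norm $\max_j|m_j|$.

(c) By the Cauchy-Schwarz inequality it suffices that $\int W^{-1}\le C$ and $\int(W-1)^2/W\le C\epsilon^2$. The first is clear. The second follows from
\[
(W-1)^2/W=4\sinh^2\big(\tfrac\epsilon2\ln|1-e^{\ii\theta}|\big)\le64\,\epsilon^2\sinh^2\big(\tfrac18\ln|1-e^{\ii\theta}|\big).
\]

(d) We have $|\sum e_j|\le\min(J,\pi/|\theta|)$ and $W\le|\theta|^\epsilon$. For $\pi-1/J\le\theta\le\pi$ we have $|\sum(-1)^je_j|\ge J/2$ and $W\ge1$.
\end{proof}

We also record an observation on direct sums. Let $A_k$ generate semigroups $T_k$ on Hilbert spaces. If $\bigoplus A_k$ generates a $C_0$-semigroup, then this semigroup agrees with $T_k$ on the $k$th summand, by uniqueness of Laplace transforms. Hence
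\begin{equation}
\sup_k\|T_k(1)\|=\infty\quad\Longrightarrow\quad\bigoplus_kA_k\text{ is not a generator.} \label{sum}
\end{equation}

Fix $\epsilon\le1/4$ with $1+18\epsilon\le M$ and take $b_j$ from Lemma~\ref{lem:lac}. Define $A_Je_j:=\ii b_je_j$ on $E_{\epsilon,J}$, and let $A:=\bigoplus_JA_J$. A product $\prod_{k=1}^n(\Re z_k)R(z_k,A)$ with $z_k\in\ell^\pm$ multiplies $e_j$ by $m(b_j)$. By Lemma~\ref{lem:lac} and Lemma~\ref{lem:basis}(b), its norm is at most $1+18\epsilon\le M$. This gives \eqref{HY}. For $\|x\|'$ we take the supremum of $\|Ux\|$ over all such products $U$, including the empty one. Finally $e^{A_J}e_j=(-1)^je_j$, so $\|e^{A_J}\|^2\ge J^\epsilon/C^2$ by Lemma~\ref{lem:basis}(d), and \eqref{sum} applies. \qed

\section{Proof of Theorem~\ref{thm:pos}}

If $\gamma_*<\infty$, the claim follows from Theorem~\ref{thm:banach}(i). We may therefore assume that $|c(y)|\to\infty$. In this section constants may depend on $A$ and $c$.

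\subsection{Reduction to an almost accretive operator}

Choose $K>0$ and $y_0$ with $\ln\ln y_0\ge8K$ such that, for all $y\ge y_0$, the bound \eqref{HY1} holds at $y\pm\ii c(y)$ and
\[
|c(y_0)|\le|c(y)|\le Ky/\ln\ln y\le y/8 .
\]
For the first inequality, let $y_0$ minimize $|c|$ on a remote half-line.

The function $\omega\mapsto\|(y+\ii\omega-A)u\|^2-\omega^2\|u\|^2$ is affine. Evaluating it at $\pm c(y)$ we find
\[
\|(y+\ii\omega-A)u\|^2\ge(y^2-c^2(y))\|u\|^2\ge y^2\|u\|^2/4,\qquad y\ge y_0,\quad|\omega|\le|c(y)| .
\]
The end points of this vertical segment lie in the resolvent set, and the resolvent is unbounded near the spectrum. So the whole segment lies in the resolvent set, and $\|R(y+\ii\omega,A)\|\le2/y$ on it.

Put $y(\omega):=y_0$ if $|\omega|<|c(y_0)|$, and otherwise let $y(\omega)$ be the largest $y\ge y_0$ with $|c(y)|=|\omega|$. In both cases $|\omega|\le|c(y)|$ for all $y\ge y(\omega)$, and
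\begin{equation}
\|R(y(\omega)+\ii\omega,A)\|\le(y(\omega)-y_0/2)^{-1}. \label{yom}
\end{equation}
The Neumann series then gives $\|R(y+\ii\omega,A)\|\le(y-y_0/2)^{-1}$ for $y_0/2<y\le y(\omega)$. With $a:=3y_0/4$ and $B:=a-A$ we conclude that
\begin{equation}
\|(z+B)^{-1}\|\le\frac3{a+\Re z},\qquad\Re z\ge0 . \label{res}
\end{equation}
Next let $Y:=y(\omega)-a\ge y(\omega)/4$. By \eqref{yom}, $\|(Y+\ii\omega+B)u\|\ge Y\|u\|$. Since $y(\omega)\ge\max(y_0,|\omega|)$,
\[
\frac{|\omega|}{Y}\le\frac{4|c(y(\omega))|}{y(\omega)}\le\epsilon(\omega):=\frac{4K}{\ln\ln\max(y_0,|\omega|)}\le\frac12 .
\]
So \eqref{form}, applied to $-B$, yields for all $u$ in the domain of $B$
\begin{equation}
-2\Re\langle Bu,u\rangle\le\frac{\epsilon(\omega)}{|\omega|}\,\|(B+\ii\omega)u\|^2,\qquad\omega\ne0. \label{acc}
\end{equation}
As $\ell^\pm$ is symmetric, $A^*$ satisfies the same hypothesis as $A$. Thus \eqref{res} and \eqref{acc} also hold for $B^*$.

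By \eqref{res}, $B$ is invertible and sectorial of angle at most $\pi/2$. We use its holomorphic functional calculus on $\Sigma:=\{|\arg\lambda|<3\pi/4\}$ (see \cite{mcintosh} and \cite{haase}), and write $g_s(\lambda):=g(\lambda/s)$. If $g$ is holomorphic on $\Sigma$ and $|g(\lambda)|\le C_g\min(|\lambda|,|\lambda|^{-1})$, then the defining Cauchy integral gives
\begin{equation}
\|g_s(B)\|\le C\,C_g,\qquad s>0, \label{calc}
\end{equation}
and by McIntosh's reproducing formula \cite[Theorem 5.2.6]{haase} we have, as an improper integral,
\begin{equation}
\int_0^\infty g_s(B)u\,\frac{ds}s=\Big(\int_0^\infty g(t)\,\frac{dt}t\Big)u\quad\text{for every }u . \label{repro}
\end{equation}

\subsection{The square function estimate}

Let $\rho^-(\lambda):=1/(1+\lambda)$, $\rho^+(\lambda):=\lambda/(1+\lambda)$, $\varphi:=\rho^-\rho^+$ and
\begin{equation}
\psi(\lambda):=\varphi(\lambda)\prod_{m\ge1}\rho^-(2^{-m}\lambda)\prod_{m\le0}\rho^+(2^{-m}\lambda). \label{psi}
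\end{equation}
On $\Sigma$ we have $|\rho^-(\lambda)-1|\le\sqrt2|\lambda|$, and $|\rho^-(\lambda)|\le1$ if $|\lambda|\ge2$. Moreover $\rho^+(\lambda)=\rho^-(1/\lambda)$. Hence the two infinite products converge locally uniformly, and all their subproducts are bounded on $\Sigma$ by one absolute constant. The function $\psi$ is positive on $(0,\infty)$.

The next lemma is the only place where the decay of $\epsilon(\omega)$ is used. Its proof is a bisection argument, similar in spirit to the variance bounds for $\rho$-mixing sequences in \cite{ibragimov}.

\begin{lem}\label{lem:sq}
For all $u$ we have $\int_0^\infty\|\psi_s(B)u\|^2\,ds/s\le C\|u\|^2$, and likewise for $B^*$.
\end{lem}

\begin{proof}
Averaging \eqref{acc} over $\omega=\pm s$ gives
\[
\|(s+B)w\|^2\ge(1-\epsilon(s))\big(s^2\|w\|^2+\|Bw\|^2\big).
\]
With $w=(s+B)^{-1}v$, and since $\epsilon(s)\le1/2$, we obtain for every $v$
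\begin{equation}
\|\rho_s^-(B)v\|^2+\|\rho^+_s(B)v\|^2\le e^{2\epsilon(s)}\|v\|^2 . \label{split}
\end{equation}

Fix $r\in[1,2)$ and put $s_m:=2^mr$. There is a constant $K'$, independent of $r$, such that $\epsilon(s_m)\le K'/\log_2m$ for $m\ge2$. We attach vectors to intervals of integers, starting with $u$ attached to $\{2,3,\ldots\}$. To \emph{cut at $m$} an interval carrying $v$ means to divide it into its parts $\{j<m\}$ and $\{j\ge m\}$, both nonempty, and to attach to them $\rho^-_{s_m}(B)v$ and $\rho^+_{s_m}(B)v$, respectively. The \emph{cost} of an interval is the sum of $\epsilon(s_m)$ over the cuts that produced it. By \eqref{split}, the sum of $e^{-2\,\mathrm{cost}}\|v\|^2$ over the current intervals does not increase under a cut.

Let $n_k:=2^{2^k}$. We cut the unbounded interval successively at $n_1,n_2,\ldots$, and reduce each block $[n_k,n_{k+1})$, $k\ge0$, to single points by repeated bisection. This takes at most $2^{k+1}$ rounds, and each cut inside the block costs at most $K'2^{-k}$. So every point of the block has cost at most
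\[
K'\sum_{i\ge1}2^{-i}+2^{k+1}K'2^{-k}=3K' .
\]
Each point $j$ is isolated after finitely many cuts. Hence the vectors $v_j$ attached to the points satisfy
\[
\sum_{j\ge2}\|v_j\|^2\le e^{6K'}\|u\|^2 .
\]

By construction $v_j=\phi^{(j)}(B)u$, where $\phi^{(j)}$ is a finite product of distinct factors $\rho^-_{s_m}$ with $m>j$ and $\rho^+_{s_m}$ with $m\le j$. All of these occur in
\[
\psi_{s_j}=\varphi_{s_j}\prod_{m>j}\rho^-_{s_m}\prod_{m\le j}\rho^+_{s_m}.
\]
Thus $\psi_{s_j}=\chi^{(j)}\phi^{(j)}$ with $\chi^{(j)}$ holomorphic and $|\chi^{(j)}|\le C|\varphi_{s_j}|$ on $\Sigma$. Now \eqref{calc} gives $\|\psi_{s_j}(B)u\|\le C\|v_j\|$. Squaring, summing over $j$ and integrating against $dr/r$ bounds the integral over $s\ge4$.

For $s<4$ we apply \eqref{calc} to $g(\lambda)=\lambda\psi(\lambda)$, which is admissible because of the factor $\rho^-(\lambda/2)$ in \eqref{psi}. This gives $\|\psi_s(B)\|\le Cs\|B^{-1}\|$, which completes the proof.
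\end{proof}

\subsection{A single range of frequencies}

Let $f$ be a matrix-valued rational function with $\|f(\lambda)\|\le1$ for $\Re\lambda\ge0$. The operator $f(B)$ acts on a finite direct sum of copies of the space, on which scalar functions of $B$ act diagonally. The next lemma localizes the argument of \cite{DD}.

\begin{lem}\label{lem:loc}
We have $\|f(B)\varphi_s(B)^2\|\le C$, where $C$ does not depend on $s>0$, on $f$, or on the size of the matrices.
\end{lem}

\begin{proof}
Put $g:=f\varphi_s^2$, so that $g(\lambda)=O(\lambda^{-2})$ at infinity, and
\[
P(\omega):=\frac1{2\pi}\big[(B-\ii\omega)^{-1}+(B^*+\ii\omega)^{-1}\big].
\]
Then $g(B)=\int_{\mathbb{R}}g(\ii\omega)\otimes P(\omega)\,d\omega$. Indeed, by \eqref{res} we may close the contour to the left in the first term, which gives $g(B)$, and to the right in the second, which gives $0$.

For $v=(B-\ii\omega)u$ we have $\langle P(\omega)v,v\rangle=\pi^{-1}\Re\langle Bu,u\rangle$. So $P^+(\omega):=P(\omega)+|\omega|^{-1}I$ is positive by \eqref{acc}. Since $\int|\varphi_s(\ii\omega)|^2\,d\omega/|\omega|=1$, the Cauchy-Schwarz inequality yields
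\begin{align*}
\|g(B)\|&\le1+\Big\|\int g(\ii\omega)\otimes P^+(\omega)\,d\omega\Big\|
\le1+\Big\|\int|\varphi_s(\ii\omega)|^2P^+(\omega)\,d\omega\Big\|\\
&\le2+\frac1\pi\Big\|\int|\varphi_s(\ii\omega)|^2(B-\ii\omega)^{-1}d\omega\Big\| .
\end{align*}
On the imaginary axis $|\varphi_s(\lambda)|^2=-s^2\lambda^2/(s^2-\lambda^2)^2$. The only pole of this function in the left half-plane is $-s$, so the last integral can be moved to the circle $|\lambda+s|=s/2$. There the function is bounded by an absolute constant, and $\|(B-\lambda)^{-1}\|\le6/s$ by \eqref{res}.
\end{proof}

\subsection{Conclusion}

We apply \eqref{repro} to $g=\varphi^2\psi^2$, for which $\kappa:=\int_0^\infty g(t)\,dt/t>0$. Since $\psi_s(B)^*=\psi_s(B^*)$, Lemmas~\ref{lem:sq} and \ref{lem:loc} give
\[
\kappa\,|\langle f(B)u,v\rangle|\le\int_0^\infty\big|\big\langle f(B)\varphi_s(B)^2\psi_s(B)u,\ \psi_s(B^*)v\big\rangle\big|\,\frac{ds}s\le C\|u\|\|v\| .
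\]
The choice $f=(\rho_s^-)^N$ gives the Hille-Yosida estimates for $-B$, so $A=a-B$ is a generator.

Finally let $V:=(B-1)(B+1)^{-1}$. The same bound shows that $\|q(V)\|\le C\max_{|\zeta|\le1}\|q(\zeta)\|$ for matrix polynomials $q$ of all sizes. By Paulsen's theorem \cite{paulsen}, an operator with this property is a contraction for an equivalent Hilbert norm. In that norm $\|(B-1)u\|\le\|(B+1)u\|$, that is, $B$ is accretive. Therefore $\|T(t)\|\le e^{at}$. \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{sec:neg}

The building block is a diagonal semigroup on $E_{\epsilon,J}$ whose output is stored in a shift. Conditional bases were used by Jacob and Zwart \cite{JZ} to obtain outputs of large energy. The additional point here is a cancellation which gains a factor $\epsilon$ in the resolvent condition.

\begin{lem}\label{lem:block}
There is an absolute constant $C_1\ge4$ with the following property. For $0<\epsilon\le1/4$, $J\in\mathbb{N}$ and $b\ge1$, there is a bounded $C_0$-semigroup on a Hilbert space with $\|T(1)\|^2\ge J^\epsilon/C_1$ whose generator satisfies \eqref{HY1} at all $z=y+\ii\omega$ such that
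\begin{equation}
0<C_1\epsilon\,y\le\max\Big\{b,\ |\omega|,\ \frac{\omega^2}{2^Jb}\Big\}. \label{region}
\end{equation}
\end{lem}

\begin{proof}
In this proof $b_j:=2^jb$ and $C$ denotes absolute constants. On $E_{\epsilon,J}$ define $De_j:=b_je_j$ and $Qu:=(\sqrt{2b_j}\,u_j)_{j\le J}\in\mathbb{C}^J$. On $E_{\epsilon,J}\oplus L^2(\mathbb{R}_+;\mathbb{C}^J)$ put
\[
T(t)(u,g):=(e^{-tD}u,\,g^t),\qquad
g^t(s):=\begin{cases}Qe^{-(t-s)D}u,&s<t,\\ g(s-t),&s\ge t.\end{cases}
\]
This $C_0$-semigroup preserves $\sum|u_j|^2+\|g\|^2$. Hence it is bounded, and the open right half-plane lies in the resolvent set of its generator
\[
A(u,g)=(-Du,-g'),\qquad g\in H^1,\quad g(0)=Qu .
\]
For $u=\sum e_j$ we have $\|T(1)(u,0)\|^2\ge\sum_j(1-e^{-2b_j})\ge J/2$. So Lemma~\ref{lem:basis}(d) gives the lower bound for $\|T(1)\|$.

Consider the Hermitian form $\Delta(v,u):=\langle v,u\rangle-\sum v_j\bar u_j$. For $x=(u,g)$ in the domain of $A$,
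\[
2\Re\langle Ax,x\rangle=-2\Re\langle Du,u\rangle+|Qu|^2=-2\Re\Delta(Du,u).
\]
Let $u\ne0$ and $\beta:=\|Du\|/\|u\|$, and write $u=u'+u''$, where $u'$ contains the indices with $b_j\le\beta$. By Lemma~\ref{lem:basis} we have $\|P_k\|\le2$ and $|\Delta(v,e_j)|\le C\epsilon\|v\|$, and
\begin{align*}
|\Delta(Du,u'')|&\le C\epsilon\|Du\|\sum_{b_j>\beta}|u_j|\le C\epsilon\|Du\|^2\sum_{b_j>\beta}b_j^{-1}\le C\epsilon\|Du\|^2/\beta,\\
|\Delta(Du',u')|&\le C\epsilon\|u'\|\sum_{b_j\le\beta}b_j|u_j|\le C\epsilon\beta\|u\|^2,\\
|\Delta(Du'',u')|&=|\langle Du'',u'\rangle|\le C\epsilon\|Du\|\|u\| .
\end{align*}
Adding up, we get $2\Re\langle Ax,x\rangle\le C\epsilon\|u\|\|Du\|$, which also holds for $u=0$.

Let $v:=(D+\ii\omega)u$, the first component of $(\ii\omega-A)x$. The function $s\mapsto1/(s+\ii\omega)$ has supremum and variation at most $C\min(1/b,1/|\omega|)$ on $[b,b_J]$. For $s\mapsto s/(s+\ii\omega)$ the corresponding bound is $C\min(1,b_J/|\omega|)$. By Lemma~\ref{lem:basis}(b),
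\[
\|u\|\le C\min\{1/b,\,1/|\omega|\}\|v\|,\qquad\|Du\|\le C\min\{1,\,b_J/|\omega|\}\|v\| .
\]
Consequently
\[
2\Re\langle Ax,x\rangle\le C_1\epsilon\min\{1/b,\ 1/|\omega|,\ b_J/\omega^2\}\,\|(\ii\omega-A)x\|^2,
\]
and \eqref{form} finishes the proof.
\end{proof}

Fix $K\in\mathbb{N}$. There exist $b\ge1$ and arbitrarily large $L$ such that, with $\eta:=K/\ln\ln L$,
\begin{equation}
|c(y)|\ge\eta y\quad\text{for }b\le y\le L,\qquad c^2(y)\ge\eta^2Ly\quad\text{for }y\ge L. \label{cL}
\end{equation}
Under the first hypothesis of the theorem, take $b\ge3$ with $|c(y)|\ge Ky/\ln\ln y$ for $y\ge b$, and note that $y/(\ln\ln y)^2$ is eventually increasing. Under the second, take $b$ beyond which both monotonicity properties hold, and any $L>b$ with $|c(L)|\ge KL/\ln\ln L$.

For large $L$, we apply Lemma~\ref{lem:block} with $\epsilon:=\eta/C_1$ and with the largest $J$ such that $2^Jb\le\eta L$. Then \eqref{region} holds at every point of $\ell^\pm$. For $y\le b$ this follows from $\eta\le1$, and in the other two ranges it follows from \eqref{cL}. As $L\to\infty$ we have $\ln J/\ln\ln L\to1$, so that $J^\epsilon\to e^{K/C_1}$. We thus obtain, for each $K$, a generator $A_K$ which satisfies \eqref{HY1} on $\ell^\pm$ and for which
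\[
\|T_K(1)\|^2\ge e^{K/C_1}/(2C_1).
\]
The direct sum of the $A_K$ satisfies \eqref{HY1} on $\ell^\pm$, and by \eqref{sum} it is not a generator. \qed

\end{document}
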